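# Generic calmness and the Abadie CQ for multifunctions with the Shapiro property: the exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Yao, and Zheng characterized calmness of multifunctions with the Shapiro property by a uniform strong Abadie constraint qualification (CQ). This paper determines when these conditions are generic in finite dimensions. If a closed multifunction from $\mathbb R^m$ to $\mathbb R^n$ has the $p$-order Shapiro property with $p\ge 2n/(n+1)$, then almost every affine perturbation of it is calm, and even has the Aubin property, at every solution. The threshold is exact. For $1\le p<2n/(n+1)$ we construct one $C^1$ inequality $f\le0$ with the $p$-order Shapiro property such that, for every polynomial $g$, the inequality $f+g\le 0$ violates even the Guignard CQ on a set of Hausdorff dimension at least $2n-(n+1)p$. This dimension is optimal. As an application, finitely many closed sets in $\mathbb R^n$ ($n\ge2$) with the $p$-order Shapiro property are linearly regular in almost every relative position if $p\ge 2-2/n$, and this can fail for each $p\in[1,2-2/n)$.

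**Key words.** calmness, Abadie CQ, Guignard CQ, Shapiro property, Sard theorem, linear regularity

**AMS subject classifications.** 90C31, 49J53, 49J52, 58K05

## 1. Introduction

Let $M:\mathbb R^m\rightrightarrows\mathbb R^n$ be a multifunction with closed graph $\operatorname{gph}(M)=\{(y,x):x\in M(y)\}$. It is *calm* at $(\bar y,\bar x)\in\operatorname{gph}(M)$ if, for some $\tau,\delta>0$,

$$d(x,M(\bar y))\le\tau|y-\bar y|\qquad\forall y\in B(\bar y,\delta),\ \forall x\in M(y)\cap B(\bar x,\delta).$$

The infimum of such $\tau$ is denoted by $\tau(M;\bar y,\bar x)$. Local error bounds and linear regularity are instances of calmness.

Wei, Yao, and Zheng [22] characterized calmness of convex multifunctions by a strong form of the Abadie constraint qualification (ACQ). Shen, Yao, and Zheng [20] replaced convexity by a condition that originates in [18, 19]. A closed set $G$ has the *$p$-order Shapiro property* at $a\in G$ if for each $\varepsilon>0$ there is $\delta>0$ such that

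$$d(z'-z,T(G,z))\le\varepsilon|z'-z|^p\qquad\forall z,z'\in G\cap B(a,\delta),\tag{1.1}$$

where $T(G,z)$ is the Bouligand tangent cone. When no point is specified, we require this at every point of $G$. A multifunction has the property if its graph does. The case $p=1$ is closely related to subsmoothness [2]. Convex sets have the property for all $p$, and sets of positive reach have it for all $p<2$.

**Theorem 1.1** ([20, Corollary 4.6]). *If $M$ has the $1$-order Shapiro property at $(\bar y,\bar x)$, then $M$ is calm there if and only if it satisfies the strong ACQ, with a common constant, at all points of $M(\bar y)$ near $\bar x$.*

This criterion involves a whole neighborhood in a solution set that is usually unknown. One therefore wants to know whether it can be expected to hold. The traditional way to justify a constraint qualification is to show that it holds after almost every perturbation. For $g:\mathbb R^n\to\mathbb R^m$ put

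$$M_g(y):=\{x:\ x\in M(y+g(x))\},$$

and call the points of $M_g(0)$ *solutions*. For example, if $M(y)=\{x:f(x)+y\le0\}$, the solutions are those of $f+g\le0$.

Constant perturbations $g$ suffice for convex multifunctions, by the Robinson–Ursescu theorem. They also suffice for sufficiently smooth programs [21], by Sard's theorem [17], and for semialgebraic or stratifiable problems [6, 13]. The Shapiro property provides none of these structures. Moreover, Whitney's $C^{n-1}$ functions on $\mathbb R^n$ whose critical values fill an interval [23] show that constant perturbations need a degree of smoothness that grows with $n$.

We allow affine perturbations $g(x)=Ax+b$, with Lebesgue measure on the pairs $(A,b)$. The order $p$ in (1.1) then decides the question completely.

**Theorem 1.2.** *For $n\ge1$ and $p\ge1$, the following statements are equivalent.*

(i) *$p\ge 2n/(n+1)$.*

(ii) *For every $m$, every closed $M:\mathbb R^m\rightrightarrows\mathbb R^n$ with the $p$-order Shapiro property, and almost every affine $g$, the multifunction $M_g$ has the Aubin property at $(0,x)$ for every solution $x$. In particular, it is calm and satisfies the strong ACQ there.*

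(iii) *For every $f:\mathbb R^n\to\mathbb R$ of class $c^{1,p-1}$, there is at least one polynomial $g$ such that $f+g\le0$ satisfies the Guignard CQ at every solution.*

Here $c^{1,p-1}$ is the little Hölder class, recalled in section 2. The Guignard CQ is the weakest condition that guarantees Lagrange multipliers for all differentiable objectives [12]. Thus the Aubin property, calmness, and the Abadie and Guignard CQs all become generic at the same order. Below that order, even the weakest of them can fail under every polynomial perturbation. The extent of the failure can also be determined exactly.

**Theorem 1.3.** *Let $1\le p<2n/(n+1)$ and $s:=2n-(n+1)p$.*

(i) *If $M:\mathbb R^m\rightrightarrows\mathbb R^n$ is closed and has the $p$-order Shapiro property, then, for almost every affine $g$, the solutions at which $M_g$ lacks the Aubin property form a set of zero $s$-dimensional Hausdorff measure.*

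(ii) *There is $f:\mathbb R^n\to\mathbb R$ of class $c^{1,p-1}$ such that, for every polynomial $g$, the solutions of $f+g\le0$ at which the Guignard CQ fails form a set of Hausdorff dimension at least $s$.*

We also obtain the exact threshold in terms of the dimension of the graph. For systems of equations with $k$ more unknowns than equations it is $2(k+1)/(k+2)$. This is always less than $2$, whereas Sard's theorem asks for $k+1$ derivatives. For the linear regularity of collections of sets in $\mathbb R^n$ under rigid motions, the threshold is $2-2/n$.

The closest earlier results are as follows.

- Transversality under almost all rigid motions goes back to Federer [10] for sets of positive reach. Fu, Pokorný, and Rataj [11] treat sets defined by differences of convex functions.
- Buczolich [8] constructed a $C^1$ function of two variables whose tangent planes form a set with nonempty interior.
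- For differentiable data, volume estimates of the kind used in section 4 are familiar from Bulinskaya's lemma on random fields [3, 15]. We claim no novelty for that estimate in the case of one scalar function with Hölder gradient. The case $p=1$ of Theorem 1.3(i) has a counterpart for $C^1$ random fields in [1, Proposition 2.1]. Hausdorff measure bounds for critical points in level sets of Hölder mappings are given in [5].

To our knowledge, the positive result for arbitrary Shapiro multifunctions, the matching counterexamples, and the persistent failure of the Guignard CQ are new. The proof of the positive result adapts Minty's parametrization [14] to a normal bundle that need not be rectifiable. The counterexample combines a Weierstrass-type series with a covering argument of the kind used for blenders and robust tangencies in dynamics [7].

Section 2 fixes notation, and section 3 estimates the size of the normal bundle of a Shapiro set. Section 4 contains the genericity theorems and section 5 the counterexample. Linear regularity is treated in section 6.

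## 2. Preliminaries

All norms are Euclidean, $\|A\|$ is the operator norm, and $\mathcal H^s$ is Hausdorff measure. Let $G\subset\mathbb R^q$ be closed. The regular normal cone at $z\in G$ is the polar $T(G,z)^\circ$. The limiting normal cone $N(G,z)$ consists of the limits of regular normals at points of $G$ tending to $z$. It has closed graph. We write

$$\operatorname{nor}(G):=\{(z,\xi):z\in G,\ \xi\in N(G,z),\ |\xi|=1\}.$$

The tangent derivative $DM(\bar y,\bar x)$ is the multifunction with graph $T(\operatorname{gph}(M),(\bar y,\bar x))$. Let $\mathbb B$ denote a closed unit ball. At $(\bar y,\bar x)$, the multifunction $M$ satisfies

- the *strong ACQ* with constant $\eta>0$ if $DM(\bar y,\bar x)(\eta\mathbb B)\subset T(M(\bar y),\bar x)+\mathbb B$;
- the *ACQ* if $DM(\bar y,\bar x)(0)=T(M(\bar y),\bar x)$;
- the *Guignard CQ* if these last two cones have the same polar.

For systems of $C^1$ equations and inequalities, $DM(\bar y,\bar x)(0)$ is the usual linearized cone. The *Aubin property* means that, for some $\tau$ and some neighborhood $U$ of $\bar x$, we have $M(y)\cap U\subset M(y')+\tau|y-y'|\mathbb B$ for all $y,y'$ near $\bar y$. By the definitions and [20, Propositions 2.1 and 4.5],

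$$\text{Aubin}\Rightarrow\text{calm}\Rightarrow\text{strong ACQ}\Rightarrow\text{ACQ}\Rightarrow\text{Guignard CQ}.\tag{2.1}$$

**Lemma 2.1.** *Let $g(x)=Ax+b$ and $x\in M_g(0)$.*

(i) *$M_g$ lacks the Aubin property at $(0,x)$ if and only if some unit vector $(y^*,x^*)\in N(\operatorname{gph}(M),(g(x),x))$ satisfies $x^*+A^Ty^*=0$.*

(ii) *If $\tau(M_g;0,x)>\lambda>0$, then some unit vector in that cone satisfies $|x^*+A^Ty^*|\le|y^*|/\lambda$.*

*Proof.* The graph of $M_g$ is the preimage of $\operatorname{gph}(M)$ under the affine isomorphism $(y,x)\mapsto(y+g(x),x)$. Its normals are therefore the vectors $(y^*,x^*+A^Ty^*)$. By the Mordukhovich criterion [16, Theorem 9.40], the Aubin property holds exactly when no nonzero normal has zero second component. In that case its modulus is the supremum of $|y^*|/|x^*+A^Ty^*|$, and this modulus dominates $\tau(M_g;0,x)$. ∎

A differentiable mapping $h$ is of class $c^{1,\gamma}$, $\gamma\ge0$, if for each $\varepsilon>0$ every point has a neighborhood on which $\|h'(x)-h'(x')\|\le\varepsilon|x-x'|^\gamma$. This is called $C^\gamma$-smoothness in [20]. It holds whenever $h'$ is locally Hölder with an exponent larger than $\gamma$.

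By [20, Corollary 3.7], the preimage of a closed convex set under a $c^{1,p-1}$ submersion has the $p$-order Shapiro property. In particular, if $h$ is of class $c^{1,p-1}$ and $D$ is closed and convex, then

$$M(y)=\{x:h(x)+y\in D\}\tag{2.2}$$

has this property.

## 3. Shapiro property and the normal bundle

Throughout this section $p\ge1$.

**Definition 3.1.** A bounded set $E\subset\mathbb R^q\times\mathbb S^{q-1}$ is *$p$-flat* if for each $\varepsilon>0$ there is $\delta>0$ such that

$$\langle\xi,z'-z\rangle\le\varepsilon|z'-z|^p\quad\text{whenever }(z,\xi),(z',\xi')\in E,\ |z'-z|\le\delta .$$

Its *base* is its projection onto $\mathbb R^q$. The set $E$ is *$(p,d)$-thin* if it is $p$-flat and there is a $d$-dimensional subspace $X$ whose orthogonal projector satisfies $|z-z'|\le2|\Pi_X(z-z')|$ for all $z,z'$ in the base.

Both properties persist when $p$ is decreased.

**Proposition 3.2.**

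(i) *Every $p$-flat set is a finite union of $(p,q-1)$-thin sets.*

(ii) *If $G$ has the $p$-order Shapiro property, then every bounded subset of $\operatorname{nor}(G)$ is $p$-flat.*

(iii) *If, in addition, each tangent cone of $G$ lies in a $d$-dimensional subspace, then every bounded subset of $\operatorname{nor}(G)$ is a finite union of $(p,d)$-thin sets.*

*Proof.* (i) Take $\delta\le1$ corresponding to $\varepsilon=1/8$. Split the set into finitely many pieces such that each has a base of diameter at most $\delta$ and has all its normals within $1/8$ of one unit vector $\xi_0$. For $z,z'$ in the base of a piece, $|\langle\xi_0,z'-z\rangle|\le|z'-z|/4$. Take $X=\xi_0^\perp$.

(ii) By compactness, (1.1) holds uniformly for sufficiently close pairs $z,z'$ in any bounded part of $G$. If $\xi\in T(G,z)^\circ$, then $\langle\xi,z'-z\rangle\le|\xi|\,d(z'-z,T(G,z))$. Passing to limits, we obtain for any $R,\varepsilon>0$ a number $\delta>0$ such that

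$$\langle\xi,z'-z\rangle\le\varepsilon|\xi||z'-z|^p\qquad(z,z'\in G,\ |z|\le R,\ |z'-z|\le\delta,\ \xi\in N(G,z)).\tag{3.1}$$

(iii) Choose $d$-dimensional subspaces $X_z\supset T(G,z)$. By the uniform version of (1.1) and compactness of the Grassmannian, the base splits into finitely many pieces on each of which

$$d(z'-z,X_z)\le|z'-z|/4,\qquad\|\Pi_{X_z}-\Pi_X\|\le1/4$$

for one $d$-dimensional subspace $X$. Then $d(z'-z,X)\le|z'-z|/2$, as required. ∎

The next estimate is the main tool for the positive results. Over a single ball of radius $r$ the normals of a Shapiro set can spread widely. In total, however, they need no more covering cells than those of a $d$-dimensional manifold of the same order of smoothness.

**Theorem 3.3.** *Let $1\le p<2$ and $d\le q-1$, and let $E$ be $(p,d)$-thin. There is a constant $C$ with the following property. For each $\varepsilon\in(0,1)$ and all sufficiently small $r\in(0,1]$, depending on $\varepsilon$, put $\sigma:=\varepsilon r^{p-1}$. Then there are at most $Cr^{-d}\sigma^{d+1-q}$ elements $(z_i,\xi_i)\in E$ such that every $(z,\xi)\in E$ satisfies, for some $i$,*

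$$|z-z_i|\le r,\qquad|\xi-\xi_i|\le\sigma,\qquad|\langle\xi,z-z_i\rangle|\le2\sigma r.\tag{3.2}$$

*Proof.* Let $\delta\le1$ correspond to $\varepsilon/32$ in Definition 3.1. Put $\rho:=r/\sigma=r^{2-p}/\varepsilon\ge r$, and take $r$ so small that $8\rho\le\delta$. Choose a maximal family $(z_i,\xi_i)$, $1\le i\le I$, in $E$ such that

$$|z_i-z_j|>r\quad\text{or}\quad|\xi_i-\xi_j|>\sigma\qquad(i\ne j).$$

The family is finite because $E$ is bounded. Maximality gives the first two inequalities in (3.2). The third follows from

$$\langle\xi,z_i-z\rangle\le\varepsilon r^p=\sigma r,\qquad\langle\xi,z-z_i\rangle\le\langle\xi_i,z-z_i\rangle+\sigma r\le2\sigma r.$$

To bound $I$, consider the points

$$\zeta_{i,t}:=z_i+\rho t\xi_i,\qquad t\in(1+\sigma\mathbb Z)\cap[1,2].$$

There are at least $I/\sigma$ pairs $(i,t)$. Take two different pairs $(i,t)$ and $(j,t')$, and put $u=z_i-z_j$ and $v=t\xi_i-t'\xi_j$. Since $|v|^2=(t-t')^2+tt'|\xi_i-\xi_j|^2$, we have

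$$\mu:=\max\{|u|,\rho|v|\}\ge r.$$

If $|u|>\delta$, then $|u+\rho v|\ge\delta-4\rho\ge r$. Otherwise flatness gives $\langle u,v\rangle\ge-\varepsilon|u|^p/8$, and so

$$|u+\rho v|^2\ge\mu^2-\tfrac14r^{2-p}|u|^p\ge\tfrac34\mu^2 .$$

Hence the open balls $B(\zeta_{i,t},r/4)$ are pairwise disjoint.

These balls lie in the $3\rho$-neighborhood of the base of $E$. By thinness, the base is covered by $C_1\rho^{-d}$ balls of radius $\rho$, so this neighborhood has volume at most $C_2\rho^{q-d}$. Here $C_1$ and $C_2$ do not depend on $\varepsilon$ or $r$. Thus $I\sigma^{-1}r^q\le C\rho^{q-d}$, which is the asserted bound. ∎

## 4. Main results

Fix $k\in\{0,\dots,n-1\}$ and put

$$p_k:=\frac{2(k+1)}{k+2},\qquad s_k(p):=2(k+1)-(k+2)p .$$

Points and normals in $\mathbb R^m\times\mathbb R^n$ are written $z=(y,x)$ and $\xi=(y^*,x^*)$.

**Lemma 4.1.** *Let $1\le p<2$ and $R>0$, and let $E$ be a $(p,m+k)$-thin set over $\mathbb R^m\times\mathbb R^n$. There is a constant $C$ with the following property. For each $\varepsilon\in(0,1/(2R+4)]$ and all sufficiently small $r$, put $\sigma=\varepsilon r^{p-1}$. Then there are finitely many points $x_i\in\mathbb R^n$ and Borel sets $\Omega_i\subset\mathbb R^{m\times n}\times\mathbb R^m$ such that*

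$$\sum_i\operatorname{vol}(\Omega_i)\le Cr^{-k}\sigma^{k+2},\tag{4.1}$$

*and such that the conditions*

$$\|A\|\le R,\quad(z,\xi)\in E,\quad y=Ax+b,\quad|x^*+A^Ty^*|\le\sigma|y^*|\tag{4.2}$$

*imply $|x-x_i|\le r$ and $(A,b)\in\Omega_i$ for some $i$.*

*Proof.* Take the elements $(z_i,\xi_i)$ of Theorem 3.3, with $q=m+n$ and $d=m+k$. Assume (4.2), and choose $i$ as in (3.2). Since $|x^*|\le(R+1)|y^*|$, we have $|y^*|\ge1/(R+2)$. Hence $|y_i^*|\ge1/(2R+4)$. We discard all indices for which this last inequality fails.

Put $e:=Ax_i+b-y_i=A(x_i-x)+(y-y_i)$. Then

$$\langle y^*,e\rangle=\langle\xi,z-z_i\rangle+\langle x^*+A^Ty^*,x_i-x\rangle ,$$

so $|\langle y^*,e\rangle|\le3\sigma r$. It follows that

$$|x_i^*+A^Ty_i^*|\le(R+2)\sigma,\qquad|e|\le(R+1)r,\qquad|\langle y_i^*,e\rangle|\le(R+4)\sigma r.\tag{4.3}$$

Let $\Omega_i$ be the set of pairs $(A,b)$ with $\|A\|\le R$ that satisfy (4.3).

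The first inequality in (4.3) confines each of the $n$ columns of $A$ to a slab of width $O(\sigma)$. For fixed $A$, the other two confine $b$ to a set of volume $O(\sigma r^m)$. Therefore $\operatorname{vol}(\Omega_i)=O(\sigma^{n+1}r^m)$, with constants depending only on $R,m,n$. There are $O(r^{-m-k}\sigma^{k+1-n})$ indices, and (4.1) follows. ∎

**Theorem 4.2.** *Let $M:\mathbb R^m\rightrightarrows\mathbb R^n$ be closed and $p\ge1$. Suppose that $\operatorname{nor}(\operatorname{gph}(M))$ is a countable union of $(p,m+k)$-thin sets. Let $\Sigma(g)$ be the set of solutions $x$ such that $M_g$ lacks the Aubin property at $(0,x)$. Then, for almost every affine $g$,*

(i) *$\Sigma(g)=\emptyset$ if $p\ge p_k$;*

(ii) *$\mathcal H^{s_k(p)}(\Sigma(g))=0$ if $p<p_k$.*

*The hypothesis holds if $M$ has the $p$-order Shapiro property and either $k=n-1$ or every tangent cone of $\operatorname{gph}(M)$ lies in a subspace of dimension $m+k$.*

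*Proof.* The last assertion follows from Proposition 3.2. For the rest, decrease $p$ if necessary so that $p\le p_k<2$. Then $s:=s_k(p)\ge0$.

Fix one of the thin sets $E$ and an integer $R$. For $\|A\|\le R$, let $\Sigma_E(A,b)$ consist of the points $x$ for which some $(z,\xi)\in E$ satisfies $y=Ax+b$ and $x^*+A^Ty^*=0$. By Lemma 2.1(i) and countability, it suffices to prove the conclusions for these sets.

For all large $j$, apply Lemma 4.1 with $\varepsilon_j=2^{-j}$ and a sufficiently small $r_j\le1/j$. Define

$$h_j:=(2r_j)^s\sum_i\mathbf 1_{\Omega_i},$$

where the sets $\Omega_i$ are those obtained for this $j$. Since $s=k-(k+2)(p-1)$, estimate (4.1) gives

$$\int h_j\le C'r_j^{s-k}\big(\varepsilon_jr_j^{p-1}\big)^{k+2}=C'\varepsilon_j^{k+2},$$

with $C'$ independent of $j$. Thus $\sum_jh_j$ is integrable, and $h_j\to0$ almost everywhere.

The set $\Sigma_E(A,b)$ is covered by the closed balls of radius $r_j$ about those $x_i$ for which $(A,b)\in\Omega_i$. The sum of the $s$th powers of their diameters is $h_j(A,b)$. If $s>0$, this proves that $\mathcal H^s(\Sigma_E(A,b))=0$ almost everywhere. If $s=0$, then $h_j(A,b)$ is the number of these balls. It is eventually zero for almost every $(A,b)$, and then $\Sigma_E(A,b)$ is empty. ∎

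Above the threshold, large calmness moduli are polynomially unlikely.

**Theorem 4.3.** *Let $M$ be closed and have the $p$-order Shapiro property, with $p_k<p<2$. Suppose that $k=n-1$ or that every tangent cone of $\operatorname{gph}(M)$ lies in a subspace of dimension $m+k$. Given $R>0$, there is $C$ such that, for every $\lambda\ge1$, the set*

$$\{(A,b):\ \|A\|,|b|\le R,\ \ \tau(M_g;0,x)>\lambda\text{ for some solution }x\text{ with }|x|\le R\},$$

*where $g(x)=Ax+b$, has outer measure at most $C\lambda^{-(k+2)+k/(p-1)}$.*

*Proof.* The relevant normals form a bounded subset of $\operatorname{nor}(\operatorname{gph}(M))$. By Proposition 3.2, this is a finite union of $(p,m+k)$-thin sets. Fix $\varepsilon=1/(2R+4)$ and define $r$ by $\sigma=\varepsilon r^{p-1}=1/\lambda$. For large $\lambda$, the bound follows from Lemmas 2.1(ii) and 4.1. Enlarging $C$ covers the remaining $\lambda$. ∎

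Theorem 4.2 also applies to constraint systems whose graphs lack the Shapiro property, such as those with complementarity or rank constraints.

**Corollary 4.4.** *Let $h:\mathbb R^n\to\mathbb R^m$ be of class $c^{1,(n-1)/(n+1)}$, and let $D\subset\mathbb R^m$ be closed and either convex or semialgebraic. For almost every $(A,b)$, every solution of $h(x)+Ax+b\in D$ satisfies*

$$N(D,h(x)+Ax+b)\cap\ker(h'(x)+A)^T=\{0\}.\tag{4.4}$$

*For finite systems of equations and inequalities with such data, the linear independence CQ holds at every solution for almost every $(A,b)$.*

*Proof.* Let $p=2n/(n+1)$. We first show that $\operatorname{nor}(D)$ is a countable union of $p$-flat sets. This is clear if $D$ is convex.

A semialgebraic $D$ has a finite partition into $C^2$ submanifolds satisfying Whitney's condition (a) [4, section 9.7]. Regular normals are orthogonal to the stratum through their base point. By condition (a), the same is true of limiting normals. On a compact subset of a stratum, these unit normals satisfy $\langle\xi,z'-z\rangle\le C|z'-z|^2$. Since $p<2$, the claim follows.

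Define $M$ by (2.2) and put $\Phi(y,x)=h(x)+y$. By [16, Exercise 6.7], the normals to $\operatorname{gph}(M)=\Phi^{-1}(D)$ at $z$ are the vectors $\Phi'(z)^T\nu=(\nu,h'(x)^T\nu)$ with $\nu\in N(D,\Phi(z))$. For $|\nu|=1$ they have norm at least $1$, and

$$\langle\Phi'(z)^T\nu,z'-z\rangle=\langle\nu,\Phi(z')-\Phi(z)\rangle+o(|z'-z|^p)$$

uniformly on bounded sets. Hence $\operatorname{nor}(\operatorname{gph}(M))$ is also a countable union of $p$-flat sets. Proposition 3.2(i), Theorem 4.2 with $k=n-1$, and Lemma 2.1(i) give (4.4).

For the last assertion, apply (4.4) to the finitely many subspaces $D=\{y:y_i=0\ \forall i\in I\}$, where $I\subset\{1,\dots,m\}$. ∎

## 5. Failure of the Guignard CQ below the threshold

Let $n\ge2$ and write $x=(t,u)\in\mathbb R\times\mathbb R^{n-1}$. We call $\bar x$ a *singular zero* of a $C^1$ function $\varphi$ if

$$\varphi(\bar x)=0,\qquad\nabla\varphi(\bar x)=0,\qquad T(\{\varphi\le0\},\bar x)\subset\{h:h_1\le0\}.\tag{5.1}$$

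At such a point, both $\varphi\le0$ and $\varphi=0$ have linearized cone $\mathbb R^n$. Both therefore violate the Guignard CQ.

**Theorem 5.1.** *Let $1\le p<2n/(n+1)$. There is $f:\mathbb R^n\to\mathbb R$ of class $c^{1,p-1}$ with the following property. For every $C^2$ function $g$ whose Hessian has at most polynomial growth, the singular zeros of $f+g$ form a set of Hausdorff dimension at least $2n-(n+1)p$.*

We derive this from a local statement. Let $Q=[-1,1]^n$, let $[\,\cdot\,]_\alpha$ be the $\alpha$-Hölder seminorm on $Q$, and put

$$\|g\|_\alpha:=\max\{|g(0)|,\ |\nabla g(0)|,\ [\nabla g]_\alpha\}.$$

**Proposition 5.2.** *Let $0<\beta<\alpha$ be rational and let $\theta>0$ satisfy $(n+1)\alpha+\theta<n-1$. There are $\delta>0$ and a function $f:\mathbb R^n\to\mathbb R$ with $\beta$-Hölder gradient such that, whenever $g\in C^1(Q)$ and $\|g\|_\alpha\le\delta$, the singular zeros of $f+g$ in $\operatorname{int}Q$ form a set of Hausdorff dimension at least $\theta$.*

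*Proof.* Since $\alpha$ and $\beta$ are rational, there are arbitrarily large integers $K>L$ with $K^{1+\beta}=L^{1+\alpha}$. We require $L\ge16n$ and $K^\beta\ge4$, and impose one more largeness condition in Step 1. Put

$$w:=K^{-1-\beta}=L^{-1-\alpha},\qquad\eta:=\frac w{8n},\qquad\Delta:=\operatorname{diag}(K,L,\dots,L).$$

Note that $K^\beta\le L^\alpha$.

*Step 1. Construction of the function.* A *label* is a triple $(v,\lambda,\omega)$ with

$$v\in\tfrac w2\mathbb Z\cap\left[-\tfrac5K,\tfrac5K\right],\qquad\lambda\in\tfrac12K^{-\beta}\mathbb Z\cap\left[\tfrac12,2\right],\qquad\omega\in\big(\eta L^{-\alpha}\mathbb Z\cap[-2\eta,2\eta]\big)^{n-1}.$$

The number of labels is at most

$$(20K^\beta+1)(3K^\beta+1)(4L^\alpha+1)^{n-1}\le84\cdot5^{n-1}L^{(n+1)\alpha}.$$

A *site* is a point of $\frac4L\mathbb Z^{n-1}\cap[-\frac12,\frac12]^{n-1}$. There are at least $(L/8)^{n-1}$ sites. Put $J:=\lceil L^\theta\rceil$. Since $(n+1)\alpha+\theta<n-1$, we may take $L$ so large that each label can be assigned to $J$ sites, with no site used twice.

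The cubes $u_0+[-1/L,1/L]^{n-1}$ about the sites are disjoint. Using cutoff functions, choose smooth $4\mathbb Z^{n-1}$-periodic functions $V$ and $\Lambda\ge1/2$ such that

$$V(u)=v+\langle\omega,u-u_0\rangle,\qquad\Lambda(u)=\lambda$$

on the cube about each site $u_0$ with label $(v,\lambda,\omega)$.

Choose also a smooth nondecreasing $\psi:\mathbb R\to\mathbb R$ with $\psi=0$ on $[-1,1]$ and $\psi(t+4)=\psi(t)+4$. Define

$$F(t,u):=V(u)+\Lambda(u)\left(\frac{\psi(Kt)}K-t\right),\qquad W(x):=\sum_{j\ge0}w^jF(\Delta^jx).$$

Both functions are $4\mathbb Z^n$-periodic, and $W(x)=F(x)+wW(\Delta x)$. If $x_0=(t_0,u_0)$, where $t_0\in\frac4K\mathbb Z$ and $u_0$ has label $(v,\lambda,\omega)$, then

$$F(t,u)=v-\lambda(t-t_0)+\langle\omega,u-u_0\rangle\qquad\text{on }x_0+\Delta^{-1}Q.\tag{5.2}$$

Put $\kappa:=\alpha(1+\beta)/(1+\alpha)$. Then $\beta<\kappa<\alpha$ and $K^\kappa=L^\alpha$. Termwise differentiation gives

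$$\partial_tW=\sum_jK^{-\beta j}(\partial_tF)\circ\Delta^j,\qquad\nabla_uW=\sum_jK^{-\kappa j}(\nabla_uF)\circ\Delta^j.$$

The derivatives of $F$ are bounded and Lipschitz, and $\|\Delta^j\|=K^j$. Moreover, $\sum_jK^{-\gamma j}\min\{1,K^j\rho\}=O(\rho^\gamma)$ for $0<\gamma<1$. Consequently,

$$\partial_tW\text{ is }\beta\text{-Hölder},\qquad\nabla_uW\text{ is }\kappa\text{-Hölder}.\tag{5.3}$$

Set $f(t,u):=W(t,u)+\frac32t$ and $\delta:=w^2/n$.

*Step 2. A class preserved by rescaling.* Let $\mathcal P$ consist of the functions $P\in C^1(Q)$ with

$$|P(0)|\le\tfrac12,\qquad\partial_tP(0)\in[1,2],\qquad\max_i|\partial_{u_i}P(0)|\le\eta,\qquad[\nabla P]_\alpha\le\delta.$$

If $\|g\|_\alpha\le\delta$, then $\frac32t+g\in\mathcal P$.

We claim that for every $P\in\mathcal P$ there are $J$ points $x_0=(t_0,u_0)$, with different sites $u_0$, such that $\Delta x_0\in4\mathbb Z^n$, $x_0+\Delta^{-1}Q\subset\operatorname{int}Q$, and

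$$(P+W)(x_0+\Delta^{-1}x)=w(\widetilde P+W)(x)\quad(x\in Q),\qquad\text{with }\widetilde P\in\mathcal P.\tag{5.4}$$

Write $c=P(0)$ and $(a,b)=\nabla P(0)$. The bound on $[\nabla P]_\alpha$ gives, on $Q$,

$$|P(t,u)-c-at-\langle b,u\rangle|\le w^2,\qquad|\nabla P(t,u)-(a,b)|\le w^2.\tag{5.5}$$

Choose $t_0\in\frac4K\mathbb Z$ nearest to $-c/a$. Then $|t_0|\le\frac12+\frac2K$ and $|c+at_0|\le4/K$. By the ranges and spacings of the labels, there is a label satisfying

$$|v+c+at_0|\le\frac w4,\qquad\left|a-\lambda-\tfrac32K^{-\beta}\right|\le\tfrac14K^{-\beta},\qquad\max_i|b_i+\omega_i|\le\tfrac12\eta L^{-\alpha}.$$

Let $u_0$ be any of the $J$ sites with this label, and define

$$\widetilde P(x):=w^{-1}(P+F)(x_0+\Delta^{-1}x).$$

The identity in (5.4) follows from the functional equation and periodicity of $W$. We have $|\langle b,u_0\rangle|\le w/8$, $w^2\le w/8$, $K^\beta w^2\le1/4$, and $L^\alpha w^2\le\eta/2$. Hence (5.2) and (5.5) yield

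$$\begin{aligned}
|\widetilde P(0)|&=w^{-1}|P(x_0)+v|\le\tfrac14+\tfrac18+\tfrac18=\tfrac12,\\
\partial_t\widetilde P(0)&=K^\beta(\partial_tP(x_0)-\lambda)\in[1,2],\\
|\partial_{u_i}\widetilde P(0)|&=L^\alpha|\partial_{u_i}P(x_0)+\omega_i|\le\eta.
\end{aligned}$$

Finally, $F$ is affine on the cell and $\|\Delta^{-1}\|=1/L$. Thus

$$[\nabla\widetilde P]_\alpha\le w^{-1}L^{-1-\alpha}[\nabla P]_\alpha\le\delta.$$

This proves the claim.

*Step 3. A Cantor set of critical zeros.* Let $\|g\|_\alpha\le\delta$. Put $P_0=\frac32t+g$ and $\varphi=f+g=P_0+W$. Iterating Step 2 produces a tree of nested boxes $x_j+\Delta^{-j}Q$ in which each box has $J$ children. Along each branch,

$$\Delta^jx_j\in4\mathbb Z^n,\qquad\varphi(x_j+\Delta^{-j}x)=w^j(P_j+W)(x)\quad(x\in Q),\qquad P_j\in\mathcal P.$$

The functions $P_j+W$ are bounded in $C^1(Q)$. At the limit point $\bar x=(\bar t,\bar u)\in\operatorname{int}Q$ of a branch we therefore have

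$$|\varphi(\bar x)|=O(w^j),\qquad|\nabla\varphi(\bar x)|=O((wK)^j)=O(K^{-\beta j}).$$

Letting $j\to\infty$ gives $\varphi(\bar x)=0$ and $\nabla\varphi(\bar x)=0$.

The projections of the level-$j$ boxes onto $\mathbb R^{n-1}$ are $J^j$ cubes of side $2L^{-j}$, with distinct centers in $4L^{-j}\mathbb Z^{n-1}$. Give each of them mass $J^{-j}\le L^{-\theta j}$. A set of diameter less than $L^{-j}$ meets at most one of these cubes. The resulting probability measure thus gives mass $O(\rho^\theta)$ to any set of diameter $\rho$. By the mass distribution principle [9], the set of points $\bar u$ has dimension at least $\theta$. So does the set of points $\bar x$.

*Step 4. The tangent cone.* Fix such a point $\bar x$. For every $j\ge1$ we have $K^j\bar t\in4\mathbb Z+[-1,1]$, and hence $\psi'(K^j\bar t)=0$. For $0<h_1<4$ it follows that

$$\begin{aligned}
&W(\bar t+h_1,\bar u)-W(\bar x)-h_1\partial_tW(\bar x)\\
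&\qquad=\sum_{j\ge0}\frac{w^j\Lambda(L^j\bar u)}K\Big(\psi\big(K^{j+1}(\bar t+h_1)\big)-\psi\big(K^{j+1}\bar t\big)\Big).
\end{aligned}$$

Every term is nonnegative. Let $j\ge0$ be the least index with $K^{j+1}h_1\ge4$. The corresponding increment of $\psi$ is at least $4$, and $K^{-j}>h_1/4$. Therefore the sum is at least $(2/K)(h_1/4)^{1+\beta}$.

The first-order Taylor remainder of $P_0$ is $O(h_1^{1+\alpha})$. By (5.3) and $\nabla\varphi(\bar x)=0$, we also have $|\nabla_u\varphi(\bar x+h)|=O(|h|^\kappa)$. Move first in the variable $t$ and then in $u$. This gives constants $c_1,c_2>0$ such that

$$\varphi(\bar x+h)\ge c_1h_1^{1+\beta}-c_2|h|^{1+\kappa}\qquad(h_1\ge0,\ |h|\text{ small}).$$

Thus all small $h$ with $\varphi(\bar x+h)\le0$ satisfy

$$h_1\le C|h|^{(1+\kappa)/(1+\beta)}.\tag{5.6}$$

Since $\kappa>\beta$, this proves the last condition in (5.1). ∎

*Remark.* The loss of multipliers is explicit. Choose $1<\gamma<(1+\kappa)/(1+\beta)$. By (5.6), $\bar x$ is a strict local minimizer of the $C^1$ function $-t+|x-\bar x|^\gamma$ subject to $\varphi\le0$. The KKT condition fails there, because $\nabla\varphi(\bar x)=0$.

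*Proof of Theorem 5.1.* Put $s=2n-(n+1)p=n-1-(n+1)(p-1)$, and choose positive numbers $\theta_j<s$ tending to $s$. There are rationals $p-1<\beta_j<\alpha_j$ with $(n+1)\alpha_j+\theta_j<n-1$. Let $f_j$ and $\delta_j$ be given by Proposition 5.2.

Take a smooth function $\chi$ that equals $1$ on $Q$ and is supported in $[-2,2]^n$. With $e_1=(1,0,\dots,0)$, set

$$f(x):=\sum_{j\ge1}2^j\delta_j^{-1}(\chi f_j)(x-5je_1).$$

The supports are disjoint and locally finite. Since $\beta_j>p-1$, the function $f$ is of class $c^{1,p-1}$.

For $g$ as in the theorem, $\|g(5je_1+\cdot)\|_{\alpha_j}$ grows at most polynomially in $j$. Hence $g_j:=2^{-j}\delta_jg(5je_1+\cdot)$ satisfies $\|g_j\|_{\alpha_j}\le\delta_j$ for all large $j$. On $Q$, the function $(f+g)(5je_1+\cdot)$ is a positive multiple of $f_j+g_j$. The singular zeros of $f+g$ therefore have dimension at least $\theta_j$ for all large $j$, and so at least $s$. ∎

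*Proofs of Theorems 1.2 and 1.3.* Theorem 4.2 with $k=n-1$ gives (i)⇒(ii) in Theorem 1.2, and also Theorem 1.3(i). Applying (ii) to $M(y)=\{x:f(x)+y\le0\}$ and using (2.1) gives (ii)⇒(iii). Theorem 5.1 gives (iii)⇒(i) and Theorem 1.3(ii). ∎

The refinement by dimension in Theorem 4.2 is also exact.

**Corollary 5.3.** *Let $1\le k\le n-1$, $m=n-k$, and $1\le p<p_k$. There is a closed $M:\mathbb R^m\rightrightarrows\mathbb R^n$ with the $p$-order Shapiro property, whose graph is a $C^1$ manifold of dimension $m+k$, such that for almost every affine $g$ the Guignard CQ fails on a set of solutions of Hausdorff dimension exactly $s_k(p)$.*

*Proof.* Write $x=(x',x'')\in\mathbb R^{k+1}\times\mathbb R^{m-1}$. Take $f$ from Theorem 5.1 in dimension $k+1$, and put

$$M(y)=\{x:(f(x'),x'')+y=0\}.$$

For almost every affine $g$, the last $m-1$ perturbed equations express $x''$ as an affine function of $x'$. The first equation then becomes $f(x')+\tilde g(x')=0$ with $\tilde g$ affine.

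At a singular zero of $f+\tilde g$, the linearized cone is the whole direction space of the affine subspace defined by the last $m-1$ equations. The tangent cone of the solution set lies in a half of that space, so the Guignard CQ fails. This gives the lower bound. The upper bound follows from Theorem 4.2 and (2.1). ∎

*Remark.* The endpoint $p=p_k$ is included in Theorem 4.2(i) because $\varepsilon$ is arbitrary in (1.1). We do not decide the endpoint when (1.1) is assumed only for one fixed $\varepsilon$. Nor do we claim that the exponent in Theorem 4.3 is optimal.

## 6. Application to linear regularity for a collection of closed sets

Let $n\ge2$. Closed sets $G_1,\dots,G_l\subset\mathbb R^n$ are *linearly regular* at a common point $z$ if, for some $\tau>0$,

$$d\Big(x,\bigcap_iG_i\Big)\le\tau\max_id(x,G_i)\qquad\text{for all }x\text{ near }z.$$

They are *transversal* at $z$ if $\xi_i\in N(G_i,z)$ and $\sum_i\xi_i=0$ imply that all $\xi_i$ vanish.

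By the Mordukhovich criterion, transversality gives the Aubin property of $(y_i)\mapsto\bigcap_i(y_i+G_i)$ at $(0,z)$. It therefore implies linear regularity [20, (6.9)]. We equip the rigid motions $\gamma(z)=Uz+v$, $U\in SO(n)$, with Haar measure.

**Theorem 6.1.**

(i) *Let $G_1,\dots,G_l\subset\mathbb R^n$ be closed sets with the $p$-order Shapiro property, where $p\ge2-2/n$. For almost every $(\gamma_1,\dots,\gamma_l)$, the sets $\gamma_1G_1,\dots,\gamma_lG_l$ are transversal, and hence linearly regular, at every common point.*

(ii) *If $1\le p<2-2/n$, there is a closed set $G\subset\mathbb R^n$ with the $p$-order Shapiro property such that, for every hyperplane $H$ not parallel to the last coordinate axis, the pair $\{G,H\}$ fails to be linearly regular at some common point.*

In particular, the $1$-order Shapiro property guarantees generic linear regularity in the plane. In $\mathbb R^3$ the required order is exactly $4/3$. The proof rests on the following lemma.

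**Lemma 6.2.** *Let $p=2-2/n$, and let $E,E'\subset\mathbb R^n\times\mathbb S^{n-1}$ be $p$-flat. For almost every rigid motion $(U,v)$, there are no $(z,\xi)\in E$ and $(z',\xi')\in E'$ with $Uz'+v=z$ and $U\xi'=-\xi$.*

*Proof.* By Proposition 3.2(i), we may assume that both sets are $(p,n-1)$-thin. Apply Theorem 3.3 to both with the same $\varepsilon$ and $r$. This gives families $(z_i,\xi_i)$ and $(z_j',\xi_j')$, each with $O(r^{1-n})$ elements.

Suppose that $Uz'+v=z$ and $U\xi'=-\xi$, and choose $i$ and $j$ as in (3.2). The vector

$$e:=Uz'_j+v-z_i=U(z_j'-z')+(z-z_i)$$

satisfies $\langle\xi,e\rangle=\langle\xi',z'-z'_j\rangle+\langle\xi,z-z_i\rangle$. Consequently,

$$|U\xi_j'+\xi_i|\le2\sigma,\qquad|e|\le2r,\qquad|\langle\xi_i,e\rangle|\le6\sigma r.$$

For fixed $i,j$, the first inequality restricts $U$ to a set of measure $O(\sigma^{n-1})$. For each $U$, the other two restrict $v$ to a set of volume $O(\sigma r^n)$. The exceptional motions therefore have outer measure

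$$O\big(r^{2-2n}\sigma^nr^n\big)=O\big(\varepsilon^nr^{2-n+n(p-1)}\big)=O(\varepsilon^n),$$

with constants independent of $\varepsilon$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 6.1.* (i) We may take $p=2-2/n$. For $2\le j\le l$, let $\Gamma_j$ be the set of tuples $(\gamma_1,\dots,\gamma_l)$ for which there are $z\in\bigcap_{i\le j}\gamma_iG_i$ and $\xi_i\in N(\gamma_iG_i,z)$, $i\le j$, with

$$\xi_1+\dots+\xi_j=0,\qquad|\xi_j|=1.$$

If transversality fails at a common point, then the tuple belongs to some $\Gamma_j$: take the last nonzero normal and normalize. Each $\Gamma_j$ is a projection of a closed subset of a $\sigma$-compact space, so it is measurable.

Fix all the motions except $\gamma_j$. For $R\in\mathbb N$, let $E_R$ consist of the pairs $(z,\xi)$ such that

$$z\in\bigcap_{i<j}\gamma_iG_i,\quad|z|\le R,\quad|\xi|=1,\quad\xi=\sum_{i<j}\xi_i,\quad\xi_i\in N(\gamma_iG_i,z),\quad|\xi_i|\le R.$$

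Summing (3.1) over $i<j$ shows that $E_R$ is $p$-flat. Apply Lemma 6.2 to each $E_R$ and to countably many bounded sets exhausting $\operatorname{nor}(G_j)$. The section of $\Gamma_j$ in the variable $\gamma_j$ is then null. By Fubini's theorem, $\Gamma_j$ is null.

(ii) Here $n\ge3$ and $p<2(n-1)/n$. Take $f$ from Theorem 5.1 in dimension $n-1$, and let $G$ be its epigraph. This set has the $p$-order Shapiro property. The hyperplane $H$ is the graph of $-g$ for an affine function $g$. Let $\bar x$ be a singular zero of $f+g$, and put $z=(\bar x,f(\bar x))$.

The hyperplane $H$ is tangent to the graph of $f$ at $z$. For the direction $h=(e_1,-\partial_1g(\bar x))$ we thus have

$$z+th\in H,\qquad d(z+th,G)=o(t)\quad(t\downarrow0).$$

Linear regularity at $z$ would give $h\in T(G\cap H,z)$. Since $G\cap H$ is the graph of $-g$ over $\{f+g\le0\}$, this would imply $e_1\in T(\{f+g\le0\},\bar x)$, contradicting (5.1). ∎
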